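# One-Pass Sequentially Adaptive Bayesian Learning: A Central Limit Theorem and the Worst-Case Coverage of Numerical Standard Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sequentially adaptive Bayesian learning (SABL) algorithm runs $J$ groups of $N$ particles and lets the particles choose its powers, proposal variances and numbers of Metropolis steps. For want of a central limit theorem, its designers recommend a second pass with those choices frozen. This paper finds the limiting distribution of the first pass as $N\to\infty$, for power tempering with multinomial or residual resampling. The main assumptions are a bounded positive likelihood, $2+\delta$ prior moments and no exact ties at the algorithm's thresholds. The numbers of steps remain random in the limit. Given these numbers, the errors of the two passes are asymptotically independent with the same normal distribution. The first-pass numerical standard error, however, is not valid. Over problems with $L$ cycles of at most $M$ steps, the smallest limiting coverage of its confidence interval has exact order $M^{-L/(J-1)}$ for fixed $J$ and $L$. For fixed $M\ge2$ and the default targets, this coverage tends to zero if and only if $L/J\to\infty$. A change in how the groups are used restores an exact Student $t$ limit in one pass.

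## 1 Introduction

SABL (Durham and Geweke, 2015) is a sequential Monte Carlo (SMC) algorithm that designs itself as it runs. It chooses each power of the likelihood from the effective sample size and fits a Metropolis proposal to the particles. It then moves the particles until separate groups of them agree well enough. The remaining disagreement among the groups is reported as a numerical standard error.

The theory offered for SABL applies to a second pass, in which the design found by the first is held fixed. Durham and Geweke (2015, Section 3.1) report from experience that the passes give similar estimates and similar standard errors. Geweke, Durham and Xu (2013, Section 2.4) single out the missing one-pass central limit theorem as an important drawback, and doubt that it can be obtained directly.

Central limit theorems for fixed designs are given by Chopin (2004) and Douc and Moulines (2008). Del Moral et al. (2012) treat adaptive resampling times. The closest work is Beskos et al. (2016), which treats adaptive proposals and tempering with multinomial resampling under boundedness and differentiability conditions. It shows that adapting the proposal leaves the asymptotic variance unchanged, but does not establish the same for adaptive tempering. Cérou and Guyader (2016) prove such an equality for adaptive multilevel splitting, and Du and Guyader (2021) study variance estimation in adaptive SMC. In all of this work the design converges to a deterministic limit.

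The SABL design does not. Its stopping rule is computed from Monte Carlo errors magnified by $\sqrt N$, so the rule stays random however many particles are used. This paper determines the consequences, under the conditions of Section 3.

1. The first-pass estimate has the same limiting distribution as the second-pass estimate, conditionally on the design (Propositions 1 and 2). No smoothness of the model and no rate of mixing are assumed.
2. The first-pass standard error fails, and the failure can compound across cycles. Propositions 3–5 give the exact order of the worst-case coverage and the number of groups needed to protect against it.
3. Valid intervals do not require a second pass (Proposition 6).

All limits take $N\to\infty$ first, with the problem fixed. The worst-case problems are constructed for the purpose and are not claimed to be typical. Data tempering and blocked Metropolis steps are not treated.

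Section 2 states the algorithm. Section 3 gives the limit theory, Section 4 studies the reported standard errors, and Section 5 repairs them. The proofs are in Section 6.

## 2 The SABL algorithm

Let $p$ be a prior density on $\mathbb R^k$ and $e^{h}$ the likelihood. For $r\ge0$ put
$$Z(r)=\int p\,e^{rh},\qquad \pi_r=p\,e^{rh}/Z(r).$$
The quantities sought are a posterior moment $\bar g=\pi_1(g)$ and the log marginal likelihood $\log Z(1)$.

There are $J\ge2$ groups of $N$ particles $\theta_{jn}$, initially drawn independently from $p$. Write $\nu=J-1$. For a function $f$, let $\hat f_j$ be its mean in group $j$, let $\hat f$ be its overall mean, and put
$$\hat v(f)=\frac N\nu\sum_{j=1}^J(\hat f_j-\hat f)^2 .$$
The numerical standard error is $\mathrm{NSE}=(\hat v(f)/JN)^{1/2}$. The relative numerical efficiency $\mathrm{RNE}(f)$ is the sample variance of $f$ over all particles, divided by $\hat v(f)$.

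Starting from $\hat r_0=0$, the algorithm repeats a cycle of three phases until the power reaches 1.

### 2.1 The correction (C) and selection (S) phases

Fix $\eta^*\in(0,1)$. In cycle $\ell$, the power $\hat r_\ell$ is the largest $r\le1$ for which the weights $w_{jn}=\exp\{(r-\hat r_{\ell-1})h(\theta_{jn})\}$ satisfy
$$\Big(\sum_{j,n} w_{jn}\Big)^2\Big/\Big(JN\sum_{j,n} w_{jn}^2\Big)\ge\eta^*. \tag{1}$$
Each group is then resampled separately with these weights, by multinomial or residual resampling.

Group $j$ estimates $\log Z(1)$ by the sum over cycles of $\log(N^{-1}\sum_n w_{jn})$. These $J$ estimates are averaged and given a standard error in the same way as group means.

### 2.2 The mutation (M) phase

Let $\hat V_\ell$ be the sample variance matrix of all the selected particles, replaced by the identity if it is singular. Each particle takes Gaussian random walk Metropolis steps with target $\pi_{\hat r_\ell}$ and proposal variance $c\hat V_\ell$.

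The factor $c$ starts at $0.5$ and carries over between cycles. After each step it rises by $0.1$ if the overall acceptance rate exceeded $0.25$ and falls by $0.1$ otherwise, within the bounds $[0.1,2]$.

The phase stops at the first step after which the average RNE of given tracking functions $g_1,\dots,g_q$ reaches a target, or after $M\le\infty$ steps. The target is $K'>0$ in the last cycle and $K>0$ in the others. The defaults are $K=0.4$, $K'=0.9$ and $J=16$. Let $D_N=(m_1,m_2,\dots)$ list the numbers of steps taken.

### 2.3 The second pass

The second pass runs $J$ new groups with the powers, proposal variances and step counts of the first. A prime marks its output.

## 3 Foundations of the one-pass algorithm

**Condition 1** *Regularity.*

*(a) The function $h$ is finite, bounded above and not constant almost surely under $p$.*

*(b) For some $\delta>0$, the functions $|\theta|,g,g_1,\dots,g_q$ have finite prior absolute moments of order $2+\delta$. None is constant almost surely.*

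The population version of the left side of (1) is
$$R(r,r')=\frac{Z(r')^2}{Z(r)Z(2r'-r)} .$$
Because $\log Z$ is strictly convex, $R$ is strictly increasing in $r$ and strictly decreasing in $r'$ when $r<r'$. Put $r_0=0$, and let $r_\ell$ be the largest $r\le1$ with $R(r_{\ell-1},r)\ge\eta^*$. Since $Z$ is positive and uniformly continuous on $[0,2]$, this sequence reaches 1 after a finite number $L$ of cycles. Let $W_\ell=\pi_{r_\ell}/\pi_{r_{\ell-1}}$, and let $V_\ell$ be the variance matrix of $\pi_{r_\ell}$.

**Condition 2** *No ties.*

*(a) $R(r_{L-1},1)>\eta^*$.*

*(b) For $\ell\le L$ and $c\in\{0.1,0.2,\dots,2\}$, the stationary acceptance rate for target $\pi_{r_\ell}$ and proposal variance $cV_\ell$ differs from $0.25$.*

*(c) If residual resampling is used, each $W_\ell$ is almost surely not an integer.*

By the monotonicity of $R$, part (a) excludes at most one value of $\eta^*$ for each $L$. Part (c) is the condition used by Douc and Moulines (2008) for fixed designs. It holds whenever $h$ has a continuous prior distribution.

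Given step counts $d=(m_1,\dots,m_L)$, part (b) determines a limiting sequence of factors $c$. These factors, together with the $r_\ell$ and $V_\ell$, form the *limit design* for $d$.

**Proposition 1** *Tuning has no first-order effect. Assume Conditions 1 and 2. Fix the step counts at $d$ and leave everything else adaptive. For each group of either pass, form the vector of the following errors, multiplied by $\sqrt N$:*

- *the group mean of each $g_i$ minus $\pi_{\hat r_\ell}(g_i)$, after every Metropolis step;*
- *the final errors of the group's estimates of $\bar g$ and $\log Z(1)$.*

*As $N\to\infty$, these $2J$ vectors converge jointly to independent, identically distributed, centered normal vectors. Their variance matrix is that of the nonadaptive algorithm with the limit design.*

**Proof.** See Section 6.1. ■

Let $\sigma_d^2$ be the limiting variance of the component corresponding to $\bar g$. The next result concerns the complete algorithm, including its stopping rule.

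**Proposition 2** *Central limit theorem for one pass. Under Conditions 1 and 2, for any $M\le\infty$,*
$$\Big(D_N,\ \sqrt{JN}(\hat g-\bar g),\ \sqrt{JN}(\hat g'-\bar g),\ \hat v(g),\ \hat v'(g)\Big)\xrightarrow{d}\Big(D,\ \sigma_D\xi,\ \sigma_D\xi',\ \sigma_D^2S^2,\ \sigma_D^2\chi^2_\nu/\nu\Big).$$
*Here $\xi$ and $\xi'$ are standard normal, $\sigma_D$ and $S$ are positive, and $\xi$, $\xi'$, $\chi^2_\nu$ and the pair $(D,S)$ are mutually independent. The step counts $D$ are finite, and they are not constant if $M\ge2$. The same statements hold for the log marginal likelihood.*

**Proof.** See Section 6.2. ■

The stopping rule sees only differences among groups, while the estimate is their average. Proposition 1 makes these asymptotically independent. Independence of a normal mean from a variance-based sample size is the idea behind Stein's (1945) two-stage procedure. Here it holds even though all the groups share, and help to choose, every tuning parameter.

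In particular the first pass should not be discarded. The average $(\hat g+\hat g')/2$, with standard error $\mathrm{NSE}'/\sqrt2$, has a $t(\nu)$ limit and half the limiting conditional variance of $\hat g'$.

## 4 The numerical standard error

Fix $\alpha\in(0,1)$, let $t$ be the $1-\alpha/2$ quantile of $t(\nu)$, and put $\psi(y)=2\Phi(y)-1$. By Proposition 2, the first-pass interval $\hat g\pm t\cdot\mathrm{NSE}$ has limiting coverage
$$E\,\psi(tS). \tag{2}$$
This would equal $1-\alpha$ if $\nu S^2$ were $\chi^2_\nu$. But the algorithm tends to stop when the groups happen to agree.

### 4.1 A single adaptive stop

**Proposition 3** *Undercoverage. Assume Conditions 1 and 2 and $M\ge2$, and let $g$ be the only tracking function. Suppose that $L=1$, or that the step counts before the last cycle are fixed in advance. Then the limiting coverage is strictly less than $1-\alpha$.*

**Proof.** See Section 6.3. ■

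The loss from one stop can be small. Suppose the errors after successive steps were independent with variance equal to the posterior variance, and $M=\infty$. Then $\nu S^2$ would be $\chi^2_\nu$ conditioned to lie below $\nu/K'$. With the defaults, a 95% interval would cover about 93% of the time, which is easy to miss in practice.

### 4.2 Many cycles

For finite $M$, let $\Gamma(J,L,M)$ be the infimum of (2) over all problems $(k,p,h,g,g_1,\dots,g_q)$ that satisfy Conditions 1 and 2 and have $L$ cycles. The next two results hold for every $\eta^*$ and either resampling method.

**Proposition 4** *Exact order of the worst-case coverage. There is a constant $C$, depending only on $J,\alpha,K,K'$, such that for all $L$ and $M$,*
$$\frac{1-\alpha}{8}\,M^{-L/(J-1)}\ \le\ \Gamma(J,L,M)\ \le\ C^L\,M^{-L/(J-1)} .$$

**Proposition 5** *Groups versus cycles. Fix $2\le M<\infty$, $K<1$ and $K'$, and consider any sequence of pairs $(J,L)$.*

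*(a) $\Gamma(J,L,M)\to0$ if and only if $L/J\to\infty$.*

*(b) If $J\to\infty$, then $\Gamma(J,L,M)\to1-\alpha$ if and only if $L/J\to0$.*

**Proofs.** See Sections 6.4–6.6. ■

The upper bounds use only problems with $k=1$ in which $g$ is bounded and is the sole tracking function. Thus, with 16 groups and any finite cap $M\ge2$, there are one-dimensional problems for which the nominal 95% interval has limiting coverage below 1%. In those same problems the first-pass estimate is asymptotically as accurate as the second-pass estimate.

## 5 Valid standard errors from one pass

**Proposition 6** *Two repairs. Assume Conditions 1 and 2.*

*(a) Compute the RNE in the stopping rule from the first $J_1$ groups only, where $2\le J_1<J$. Let $\tilde g$ be the mean of $g$ over those groups, and put*
$$\tilde v=\frac{N}{J-J_1}\Big[\sum_{j\le J}(\hat g_j-\hat g)^2-\sum_{j\le J_1}(\hat g_j-\tilde g)^2\Big].$$
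*Then $(JN/\tilde v)^{1/2}(\hat g-\bar g)\xrightarrow{d}t(J-J_1)$. The same holds for the log marginal likelihood.*

*(b) Leave the algorithm unchanged, but give each initial particle an independent uniform sign that its descendants inherit. Let $\mathsf s_{jn}$ be the signs of the final particles, and put*
$$\check v=\frac1{JN}\sum_{j}\Big[\sum_n \mathsf s_{jn}\{g(\theta_{jn})-\hat g\}\Big]^2 .$$
*With multinomial resampling, $(JN/\check v)^{1/2}(\hat g-\bar g)\xrightarrow{d}t(J)$. With residual resampling, intervals based on $t(J)$ have limiting coverage at least their nominal level.*

**Proof.** See Section 6.7. ■

In both cases every particle contributes to the estimate and to the choice of powers and proposals. Part (b) is a randomized form of the ancestor-based variance estimator of Chan and Lai (2013). It costs one bit per particle.

## 6 Proofs of propositions

Throughout, $C$ is a constant that may change from line to line.

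### 6.1 Proof of Proposition 1

Subtract a constant from $h$ so that $h\le0$. Then
$$e^{\varepsilon|h|}\in L^b(\pi_r)\quad\text{whenever } b\varepsilon\le r. \tag{3}$$
Write $P_{r,\Sigma}$ for the Metropolis kernel with target $\pi_r$ and proposal variance $\Sigma$. Put $W_{r,r'}=\pi_{r'}/\pi_r$ and $L^{b+}=\bigcup_{b'>b}L^{b'}$. The distribution of every particle is absolutely continuous with respect to $p$, so prior null sets can be ignored.

Call a family $f_\lambda$ with a finite-dimensional parameter *$b$-regular under $\pi$ at $\lambda_0$* if, on some ball about $\lambda_0$,
$$|f_\lambda|\le F,\qquad |f_\lambda-f_{\lambda'}|\le F|\lambda-\lambda'|$$
for an envelope $F\in L^{b+}(\pi)$. A product of two 2-regular families is 1-regular.

**Lemma 1** *Let $b\in\{1,2\}$ and $\ell\ge1$, and let $f_\lambda$ be $b$-regular under $\pi_{r_\ell}$ at $\lambda_0$.*

*(i) For positive definite $\Sigma_0$, the family $P_{r,\Sigma}f_\lambda$ is $b$-regular under $\pi_{r_\ell}$ at $(r_\ell,\Sigma_0,\lambda_0)$.*

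*(ii) The families $W_{r,r'}f_\lambda$ and $W_{r,r'}(f_\lambda-\pi_{r'}f_\lambda)$ are $b$-regular under $\pi_{r_{\ell-1}}$ at $(r_{\ell-1},r_\ell,\lambda_0)$. When $\ell=1$, $r$ is held at 0.*

*Proof.* Restrict the powers to within $\varepsilon$ of their centers and put $B=e^{3\varepsilon|h|}$.

(i) Let $\phi_\Sigma$ be the $N(0,\Sigma)$ density and $a_r$ the acceptance probability. Then
$$P_{r,\Sigma}f(\theta)=f(\theta)+\int\phi_\Sigma(y-\theta)\,a_r(\theta,y)\{f(y)-f(\theta)\}\,dy .$$
Near $\Sigma_0$, both $\phi_\Sigma$ and its gradient in $\Sigma$ are bounded by $C\phi_{2\Sigma_0}$. Where $p(y)>0$, the function $\log a_r$ is Lipschitz in $r$ with constant $|h(y)-h(\theta)|$. Hence $a_r$ and its Lipschitz constant are at most $Ca_{r_\ell}(\theta,y)B(\theta)B(y)$. With $\bar P=P_{r_\ell,2\Sigma_0}$, an envelope is
$$C\{F+B\,\bar P(BF)+BF\,\bar PB\}.$$
The kernel $\bar P$ is a contraction on every $L^{b'}(\pi_{r_\ell})$. By (3) and Hölder's inequality, the envelope is in $L^{b+}$ when $\varepsilon$ is small.

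(ii) Since $Z$ is smooth on $(0,\infty)$, the first family has envelope $CW_\ell BF$. Since $W_\ell$ is bounded,
$$\pi_{r_{\ell-1}}\{(W_\ell BF)^{b'}\}\le C\pi_{r_\ell}\{(BF)^{b'}\},$$
which is finite for some $b'>b$ when $\varepsilon$ is small. Integrating the envelope bounds at $r=r_{\ell-1}$ shows that $\pi_{r'}f_\lambda$ is bounded and Lipschitz in $(r',\lambda)$. The claim for the second family follows. ■

The second pass can be simulated alongside the first, as $J$ more groups that do not influence the tuning. A *stage* is the initial draw, an S phase or one Metropolis step. After a stage, let $\mu$ be the empirical distribution of one group, $\hat r$ the current power and $\pi$ the target of the limit design. Put
$$\Xi(f)=\sqrt N(\mu-\pi_{\hat r})(f).$$
The centering is at the *random* target $\pi_{\hat r}$.

A subscript $+$ denotes the next stage, and $\mathcal F$ is the history of all groups before it. Put
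$$U(f)=\sqrt N\{\mu_+f-E(\mu_+f\mid\mathcal F)\}.$$
Given $\mathcal F$, this is $N^{-1/2}$ times a sum of at most $N$ independent centered values of $f$. For residual resampling the sum runs over the residual draws. Different groups are conditionally independent.

We prove two claims by induction over stages. All convergence in them is in probability.

- **(A)** The tuning parameters used so far converge to those of the limit design, and $\mu f\to\pi f$ for all $f\in L^{1+}(\pi)$.
- **(B)** For any 2-regular family and *any* random $\hat\lambda\to\lambda_0$, we have $\Xi(f_{\hat\lambda})-\Xi(f_{\lambda_0})\to0$.

Applied to the envelope, (A) also gives $\mu f_{\hat\lambda}\to\pi f_{\lambda_0}$ for 1-regular families. We work on events of probability tending to one on which the parameters lie in the relevant balls. For the initial draw the conditional mean is $p(f)$ and $\Xi_+=U$, so Steps 2 and 3 also start the induction.

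*Step 1: tuning.* The logarithm of the left side of (1) has the form $2\Lambda(u)-\Lambda(2u)$, where $u=r-\hat r_{\ell-1}$ and $\Lambda$ is convex. It is therefore nonincreasing in $r$. By (A), the left side of (1) converges to $R(r_{\ell-1},r)$ for each $r>r_{\ell-1}$. Thus $\hat r_\ell\to r_\ell$, and Condition 2(a) gives $\hat r_L=1$ with probability tending to one.

Condition 1(b) and (A) give $\hat V_\ell\to V_\ell$, which is positive definite. The probability of accepting a move from $\theta$ is a 1-regular family, by the bounds in Lemma 1. Conditional Chebyshev and (A) show that each observed acceptance rate converges to the stationary rate. By Condition 2(b), the next factor $c$ equals its limiting value with probability tending to one.

*Step 2: law of large numbers.* Let $\hat P$ and $\hat W$ be the kernel and density ratio at the estimated parameters. The conditional mean of $\mu_+f$ is $\mu(\hat Pf)$ or $\mu(\hat Wf)/\mu(\hat W)$. By Lemma 1 and (A),
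$$E(\mu_+f\mid\mathcal F)\to\pi_+f\qquad\text{for } f\in L^{1+}(\pi_+). \tag{4}$$
Independent centered variables satisfy $E|\sum X_n|^b\le2\sum E|X_n|^b$ for $1\le b\le2$ (von Bahr and Esseen, 1965). Choose $b\in(1,2]$ with $|f|^b\in L^{1+}$. Then
$$E(|N^{-1/2}U(f)|^b\mid\mathcal F)\le CN^{1-b}E(\mu_+|f|^b\mid\mathcal F)\to0 .$$
This proves (A) at the next stage.

*Step 3: equicontinuity.* Let $f_\lambda$ be 2-regular with envelope $F$. Symmetrize $U$ conditionally on $\mathcal F$ with independent signs. Given the particles, the symmetrized process is sub-Gaussian for the metric $(\mu_+F^2)^{1/2}|\lambda-\lambda'|$. The expected oscillation of such a process is at most a constant times its entropy integral (van der Vaart and Wellner, 1996, Corollary 2.2.8). For a Euclidean ball this yields
$$E\Big[\sup_{|\lambda-\lambda_0|\le\varepsilon}|U(f_\lambda)-U(f_{\lambda_0})|\ \Big|\ \mathcal F\Big]\le C\varepsilon\,E(\mu_+F^2\mid\mathcal F)^{1/2}.$$
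By (4), it follows that $U(f_{\hat\lambda})-U(f_{\lambda_0})\to0$.

The kernel $\hat P$ preserves the random target, and $\hat W$ carries it to the next random target. Hence the following identities hold exactly, for a Metropolis step and an S phase respectively:
$$\Xi_+(f)=U(f)+\Xi(\hat Pf),\qquad \Xi_+(f)=U(f)+\frac{\Xi\{\hat W(f-\pi_{\hat r_+}f)\}}{\mu(\hat W)} .$$
Put $f=f_{\hat\lambda}$. By Lemma 1 and (B) at the previous stage, every estimated parameter inside $\Xi$ can be replaced by its limit at a cost of $o_P(1)$. Also $\mu(\hat W)\to1$. For fixed $f\in L^{2+}$, $U(f)$ is bounded in probability by (4), and so is $\Xi(f)$ by induction. The denominator can therefore be dropped. The resulting expressions do not involve $\hat\lambda$, which proves (B).

*Step 4: normality.* Iterating Step 3 back from stage $n$ gives
$$\Xi_n(f)=\sum_{i=0}^nU_i(f_i)+o_P(1). \tag{5}$$
Here $f_n=f-\pi f$. At a Metropolis step $f_{i-1}=P_if_i$, where $P_i$ is the limit kernel, and at an S phase $f_{i-1}=W_\ell f_i$. Each $f_i$ has mean zero under the target of stage $i$.

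The conditional variance of $U_i(f)$ converges to
$$\begin{array}{ll}\operatorname{var}_\pi f&\text{initial draw or multinomial resampling},\\ \pi(f^2)-\pi\{(P_if)^2\}&\text{Metropolis step},\\ \pi_-(\langle W\rangle f^2)-\{\pi_-(\langle W\rangle f)\}^2/\pi_-\langle W\rangle&\text{residual resampling}.\end{array}\tag{6}$$
In (6), $\pi$ and $\pi_-$ are the targets after and before the stage, $W=W_\ell$, and $\langle\cdot\rangle$ is the fractional part. Each expression is at most $\pi(f^2)$.

The first two limits follow from (A) and Lemma 1. The third requires
$$\mu\{\langle\hat W/\mu\hat W\rangle\varphi\}\to\pi_-(\langle W\rangle\varphi)\qquad\text{for }\varphi=1,f,f^2 .$$
Let $H_\varepsilon$ be the supremum of $|\langle yW_{r,r'}\rangle-\langle W\rangle|\,|\varphi|$ over $(y,r,r')$ within $\varepsilon$ of $(1,r_{\ell-1},r_\ell)$, with $r=0$ if $\ell=1$. Since $\langle x\rangle\le x$, the envelope in Lemma 1(ii) dominates $H_\varepsilon$ up to a constant. By Condition 2(c), $H_\varepsilon\downarrow0$ almost surely as $\varepsilon\downarrow0$. Thus $\mu H_\varepsilon\to\pi_-H_\varepsilon$, which can be made arbitrarily small.

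Applying (4) to a power of $|f|$ slightly above 2 gives the conditional Lyapunov condition. So the joint conditional characteristic function of finitely many $U_i(f)$, across all groups, converges to a nonrandom normal one that factors over groups. Successive conditioning shows that the $U_i$ converge jointly to centered Gaussian fields, independent across stages and groups, with variances (6).

Finally, a group's error in $\log Z(1)$ is
$$\sum_\ell\log\mu(\hat W_\ell)=\sum_\ell\log\{1+N^{-1/2}\Xi(\hat W_\ell)\}=N^{-1/2}\sum_\ell\Xi(W_\ell)+o_P(N^{-1/2}),$$
with each term evaluated just before the S phase of cycle $\ell$. Equations (5) and (6) involve only the limit design, and they hold equally for the nonadaptive algorithm. ■

### 6.2 Proof of Proposition 2

Let $Q$ be a $\nu\times J$ matrix with orthonormal rows orthogonal to the constant vector. The *contrast* of $f$ is $Q$ applied to the vector of the $J$ first-pass values of $\Xi(f)$. The common centering cancels, so the contrast has squared length exactly $\nu\hat v(f)$.

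For almost every $\theta$, the measure $P_i(\theta,\cdot)$ has a component with positive density on $\{p>0\}$. The Metropolis variance in (6) is therefore positive for every nonconstant $f$. In particular $\sigma_d>0$, and each limiting tracking error has positive variance. For the log marginal likelihood, apply the same remark to $W_L$ and the last step of cycle $L-1$, or use the initial draw if $L=1$.

Fix $d$. Drive the actual algorithm and the algorithm with counts fixed at $d$ by the same random numbers. They agree until the stopping rule first disagrees with $d$. The event $\{D_N=d\}$, and the output on it, can therefore be computed in the run with fixed counts.

In that run the RNE numerators converge to constants. Each limiting average RNE is a positive function of a centered Gaussian vector, homogeneous of degree $-2$. In polar coordinates it is seen to have no atoms, and to fall on either side of its target with positive probability. The continuous mapping theorem now shows that the indicator of $\{D_N=d\}$ converges jointly with the errors. Its limit is the indicator of an event $A_d$ determined by the limiting first-pass contrasts.

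The limiting error vectors are independent and identically normal. So the first-pass average, the first-pass contrasts, the second-pass average and the second-pass contrasts are mutually independent. This gives the stated limit on $A_d$, with $S=S_d$, where $\nu\sigma_d^2S_d^2$ is the squared length of the final contrast of $g$. Without conditioning on $A_d$, $\nu S_d^2$ is $\chi^2_\nu$. If $M\ge2$, the probability that $m_1=1$ has a limit strictly between 0 and 1.

It remains to show that $\sum_d\Pr(A_d)=1$. This is immediate for finite $M$. For $M=\infty$, fix $m_1,\dots,m_{\ell-1}$. Write the limiting contrast of $g_1$ after $s$ steps of cycle $\ell$ as $X_s+e_s$, where $e_s$ comes from the last term of (5). Then $e_s$ is independent of all earlier stages. Its variance is bounded above and away from zero, since only finitely many kernels occur.

Moreover $\sup_sE|X_s|^2<\infty$. Indeed, the variances (6) within the cycle telescope. Those from earlier stages are bounded because the $W_\ell$ are bounded and the kernels are $L^2$ contractions. Fatou's lemma gives $\liminf_s|X_s|<\infty$ almost surely.

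A sufficiently small value of $|X_s+e_s|$ forces a stop, and the conditional probabilities of these events have an infinite sum. By the conditional Borel–Cantelli lemma, the phase stops almost surely. Induction over $\ell$ completes the proof. ■

### 6.3 Proof of Proposition 3

Section 6.2 applies unchanged when the earlier counts are fixed. Let $S_s$ be the standardized contrast length after $s$ steps of the last cycle, so that $\nu S_s^2\sim\chi^2_\nu$. The limiting rule stops at the first $s$ with $S_s\le x_s$, for positive constants $x_s$. Put $x_M=\infty$ if $M$ is finite.

Fix $x>0$, and let $s^*$ be the first $s$ with $x_s\ge x$. If there is none, then $S<x$ almost surely. Otherwise $S_{s^*}\le x$ implies $S\le x$: either the rule stopped earlier, at a value below $x$, or it stops at $s^*$. Hence
$$\Pr(S\le x)\ge\Pr(\chi^2_\nu\le\nu x^2).$$
For $x<x_1$ the inequality is strict. In that case $s^*=1$, and the additional event $\{S_1>x_1,\ S_2\le\min(x,x_2)\}$ has positive probability because the second step adds independent noise. Since $\psi$ is strictly increasing, (2) is less than $1-\alpha$. ■

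### 6.4 A realization lemma

Fix $L$ and $M<\infty$. A *node* is a sequence $d=(m_1,\dots,m_\ell)$ with $1\le\ell\le L$ and $1\le m_i\le M$. It denotes the state after step $m_\ell$ of cycle $\ell$. Assign to each node an arbitrary vector $x_d\in\mathbb R^I$, for some finite $I$.

The *Gaussian model* for $(x_d)$ has contrasts
$$Y_d=X_d+e_d,\qquad X_d=\sum_{i=1}^Ix_{d,i}\zeta_i,$$
where all the $\zeta_i$ and $e_d$ are independent standard normal vectors in $\mathbb R^\nu$. A cycle stops at the cap or when $|Y_d|^2\le\nu/K$, with $K'$ in place of $K$ in the last cycle. At the final node $D$, put
$$S^2=\frac{|Y_D|^2}{\nu(1+|x_D|^2)} .$$
Every such model is a limit of actual SABL problems.

**Lemma 2** *For any $(x_d)$ there is a sequence of problems whose limiting coverages converge to the value of $E\psi(tS)$ in the Gaussian model. Each has $k=1$, has $L$ cycles, satisfies Conditions 1 and 2, and has a bounded $g$ as its only tracking function.*

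*Proof.* Divide the limiting error of $g$ at a node of cycle $\ell$ by the standard deviation of $g$ under $\pi_{r_\ell}$. It suffices to make the covariance of these standardized errors converge to
$$x_d\cdot x_{d'}+1\{d=d'\}$$
for nodes $d,d'$ on a common path. These limiting matrices are nonsingular, so the Gaussian densities converge in $L^1$, and (2) is a finite sum over paths.

The construction has one part that determines the tuning and another, of tiny probability, that carries $g$.

*Step 1: the tuning.* Take a Gamma$(\beta,1)$ prior on $(0,\infty)$ and $h(\theta)=-\lambda\theta$. Let $\gamma>1$ solve $\{(2\gamma-1)/\gamma^2\}^\beta=\eta^*$, and set $1+\lambda=\gamma^{L-1/2}$. There are then $L$ cycles, Condition 2(a) holds, and
$$V_\ell=\beta\gamma^{-2\ell}\quad(\ell<L),\qquad V_L=\beta\gamma^{-(2L-1)} .$$
For a normal target and $c\le2$, the acceptance rate is $(2/\pi)\arctan(2/\sqrt c)>1/2$. The standardized gamma density converges to the normal density in $L^1$, so all the acceptance rates exceed $0.25$ when $\beta$ is large. The factor at the $u$th Metropolis step of the run is then the rational number $c_u=\min(0.4+0.1u,2)$.

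Since $\gamma$ is continuous and strictly monotone in $\beta$, we can also take $\gamma$ transcendental. The $V_\ell$ are then linearly independent over the rationals. Let $T_d$ be the sum of the proposal variances on the path to $d$. It determines the sum of the $c_u$ in each cycle, and therefore determines $d$.

Normal densities with distinct variances are linearly independent on $[1,2]$, by analyticity and their tail behavior. Thus the numbers $\int G\phi_{T_d}$ can be prescribed arbitrarily by a bounded $G$ supported on $[1,2]$.

Below, $r_\ell$ refers to this gamma problem. Put $z_\ell=Z(r_\ell)e^{-r_\ell h_0}$, choosing the constant $h_0$ so that no $z_{\ell-1}/z_\ell$ is an integer. Choose $G_1,\dots,G_I$ such that, for each node $d$ of each cycle $\ell$,
$$\int G_i\,\phi_{T_d}=z_\ell^{1/2}x_{d,i}. \tag{7}$$

*Step 2: the function of interest.* Let $\omega$ be large and then $\varepsilon$ small. Add to the support of the prior $I+1$ intervals, called plateaus, centered at $-i\varepsilon^{-1/4}$ for $i=1,\dots,I+1$. In local coordinates each is $[-\omega,\omega]$. Each of the first $I$ contains a central interval of length $1/\omega$, called its source.

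Choose $H\in[\omega,\omega+1]$ so that no $e^{(r_\ell-r_{\ell-1})H}z_{\ell-1}/z_\ell$ is an integer. Before normalizing the prior, set
$$(p,h)=(\varepsilon e^{-r_1H},\,h_0+H)\ \text{ on the sources},\qquad (p,h)=(\varepsilon,\,h_0)\ \text{ elsewhere on the plateaus}.$$
Put $\kappa^2=\omega e^{-r_1H}$, which tends to zero as $\omega\to\infty$. Define
$$g=\varepsilon^{-1/2}\kappa\, G_i\ \text{ on plateau } i\le I,\qquad g=(\varepsilon\omega)^{-1/2}\cos(\omega\theta)\ \text{ on plateau } I+1,$$
and $g=0$ elsewhere.

First let $\varepsilon\to0$ with $\omega$ fixed. The plateaus have mass $O(\varepsilon)$ and second moment $O(\varepsilon^{1/2})$. So the powers, variances and acceptance rates converge to those of Step 1, and Conditions 1 and 2 hold for small $\varepsilon$. A proposal crosses a gap with probability $O(e^{-c\varepsilon^{-1/2}})$, and the mean of $g$ is $O(\varepsilon^{1/2})$. Both effects vanish from the variance of (5).

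We can therefore treat each plateau separately and omit the centering. On a plateau the target density in cycle $\ell\ge0$ is asymptotic to $\varepsilon\rho_\ell/z_\ell$. Here $\rho_\ell=e^{(r_\ell-r_1)H}$ on a source and $\rho_\ell=1$ elsewhere. In the remaining steps, $\omega\to\infty$.

*Step 3: the last plateau.* Its contribution to the variance of $g$ under $\pi_{r_\ell}$ tends to $1/z_\ell$. On this plateau a proposal is rejected only if it leaves the interval, and the rejection probability has bounded integral. Up to an error bounded by twice that probability, a step with variance $\Sigma$ multiplies $\cos(\omega\theta)$ by $e^{-\omega^2\Sigma/2}$.

Thus all the functions $f_i$ in (5) with $i<n$ tend to zero in $L^2$. Only the last term survives, and by (6) its variance tends to $1/z_\ell$. These terms are independent for distinct nodes on a path.

*Step 4: a plateau with a source.* Fix a node $d$ of cycle $\ell$, and write $G$ for the function on this plateau. The product of $f_i$ and the target density at stage $i$ is unchanged across an S phase. By reversibility, across a Metropolis step it is transported as a signed density by the kernel. This is the time reversal used in annealed importance sampling (Neal, 2001).

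The product therefore equals $\varepsilon^{1/2}\kappa\varphi_i/z_\ell$, where $\varphi_i$ is $G$ transported through the kernels after stage $i$ in reverse order. If stage $i$ belongs to cycle $\ell'$, the second moment of $f_i$ under its target is
$$\kappa^2z_{\ell'}z_\ell^{-2}\int\varphi_i^2/\rho_{\ell'} . \tag{8}$$
A Metropolis kernel with symmetric proposal does not increase the $L^1$ norm of a signed density, and at most doubles its supremum norm. Also $\rho_{\ell'}\ge1$ for $\ell'\ge1$. Hence (8) is $O(\kappa^2)$ at every stage except the initial draw. In particular, this plateau contributes $o(1)$ to the variance of $g$. At the initial draw, the part of (8) off the source is also $O(\kappa^2)$.

It remains to find $\varphi_0$ on the source. A proposal can be rejected only if it starts in the source or leaves the plateau. The source has vanishing length and the $\varphi_i$ are bounded. By induction, each $\varphi_i$ therefore converges in $L^1$ to $G$ convolved with the proposal densities of the later steps.

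The last kernel applied is that of the first step of cycle 1. Its target is flat on the plateau, so its rejection probability on the source tends to zero. Consequently $\varphi_0\to\int G\phi_{T_d}$ uniformly on the source.

On the source $\kappa^2/\rho_0=\omega$, the reciprocal of its length. By (7), the contribution of plateau $i$ to the covariance at nodes $d,d'$ of cycles $\ell,\ell'$ tends to
$$\frac{\int G_i\phi_{T_d}\int G_i\phi_{T_{d'}}}{z_\ell z_{\ell'}}=\frac{x_{d,i}\,x_{d',i}}{(z_\ell z_{\ell'})^{1/2}} .$$
The plateaus are disjoint, so these contributions add. Add Step 3 and divide by the limiting standard deviations $z_\ell^{-1/2}$ and $z_{\ell'}^{-1/2}$. This gives the required covariance, and a diagonal sequence in $(\omega,\varepsilon)$ gives the problems. ■

### 6.5 Proof of Proposition 4

*Lower bound.* There are $M^L$ possible values of $D$, and each $\nu S_d^2$ is $\chi^2_\nu$. A union bound and Chernoff's bound give, for $x\le1$,
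$$\Pr(S\le x)\le M^L\big(x^2e^{1-x^2}\big)^{\nu/2}. \tag{9}$$
For $x\ge1$ the same expression bounds $\Pr(S\ge x)$.

At $x=M^{-L/\nu}/4$, the right side of (9) is at most $(e/16)^{\nu/2}<1/2$. Since $\psi$ is concave on $[0,\infty)$ and $\psi(t)\ge1-\alpha$, the coverage is at least $\psi(tx)/2\ge(1-\alpha)x/2$.

*Upper bound.* By Lemma 2 it suffices to construct a Gaussian model. Each cycle will amplify the previous error and then wait until new noise happens to cancel its contrast.

Let $X$ be the value of $X_d$ at the end of the previous cycle, and let $x$ be its coefficient vector. Before the first cycle, take $X$ to be one of the $\zeta_i$, so that $|x|=1$. Label the steps of a cycle by $u=M,M-1,\dots,1$ in that order. At step $u$ put
$$X_u=b_u(\tau_uX+\zeta_u),\qquad \tau_u=(u/M)^{1/\nu},\qquad b_u=\max(1,\varepsilon u^{1/\nu}).$$
Here $\zeta_u$ is a new vector at each step, and $\varepsilon\le1$ is chosen below. The coefficient vector $x_u$ of $X_u$ satisfies
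$$|x_u|\ge b_u\tau_u|x|\ge\varepsilon M^{1/\nu}\tau_u^2\,|x|. \tag{10}$$
Condition on the earlier cycles. The contrasts $Y_u=X_u+e_u$ are then independent and normal, with mean $b_u\tau_uX$ and variance $1+b_u^2$ in each coordinate.

If $\tau_u|X|\le1$, a lower bound for the normal density on the stopping ball shows that $Y_u$ lies in it with probability at least $c_0b_u^{-\nu}$. The constant $c_0\le1$ depends only on $\nu,K,K'$. Taking $\varepsilon^\nu=c_0/3$ makes this probability at least $\min(c_0,3/u)$.

Put $A=\max(1,|X|)$ and $u_1=\lfloor M/A^\nu\rfloor$, and let $u^*$ be the label at which the cycle stops. For $u\le u_1$,
$$\Pr(u^*\le u)\le\prod_{u<v\le u_1}\{1-\min(c_0,3/v)\}\le C\Big(\frac u{u_1+1}\Big)^3\le C(\tau_uA)^{3\nu}.$$
The final bound is trivial for $u>u_1$. Since $3\nu>2$, integration gives
$$E\,\tau_{u^*}^{-2}\le C(1+|X|^2). \tag{11}$$

Given $Y_u$, the vector $e_u$ is normal with mean $(Y_u-b_u\tau_uX)/(1+b_u^2)$ and coordinate variances at most 1. At a stop with $u>1$ the length $|Y_u|$ is bounded. Since $X_u=Y_u-e_u$,
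$$E(1+|X_u|^2\mid u^*=u)\le C(1+\tau_u^2|X|^2). \tag{12}$$
This also holds at the forced stop $u=1$, where $b_1=1$. Combining (10)–(12),
$$E\,\frac{1+|X_{u^*}|^2}{|x_{u^*}|}\le\frac{CM^{-1/\nu}}{|x|}\,E\big(\tau_{u^*}^{-2}+|X|^2\big)\le CM^{-1/\nu}\,\frac{1+|X|^2}{|x|}.$$
Iterate this over the $L$ cycles. At the final node, either $|Y_D|$ is bounded, or the stop is forced and $e_D$ is independent of everything else. Therefore
$$ES\le C\,E\frac{1+|X_D|^2}{|x_D|}\le C^LM^{-L/\nu}.$$
The result follows from $\psi(tS)\le tS$. ■

### 6.6 Proof of Proposition 5

The lower bound in Proposition 4 gives necessity in (a). If $L/J\to0$, then (9) and its upper-tail version show that $S\to1$ in probability, uniformly over problems. This gives sufficiency in (b).

For the other two implications put $n=L-1$. By passing to subsequences, we may assume that $n\to\infty$, that $n/\nu$ is bounded away from zero, and that $\nu$ is either fixed or tends to infinity. We build a Gaussian model that extracts one bit from each cycle. The averaging of these bits resembles the boosting attack in adaptive data analysis (Blum and Hardt, 2015).

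Choose $a>0$ with $1+2a^2=1/K$. At every node of cycle $\ell\le n$, put $X_d=a(\zeta_0+\zeta_\ell)$. Let $B_\ell$ indicate that cycle $\ell$ stops at its first step, and let $\bar B$ be the average of the $B_\ell$. Since $M\ge2$, $B_\ell$ is the indicator of $|a(\zeta_0+\zeta_\ell)+e|^2\le\nu/K$ for a new standard normal vector $e$.

The $B_\ell$ are determined by the node. At every node of the last cycle we may therefore put
$$X_d=A(\zeta_0+\lambda\bar\zeta),\qquad \bar\zeta=\frac1n\sum_{\ell=1}^nB_\ell\zeta_\ell,$$
with $\lambda$ any function of $\bar B$. Letting $A\to\infty$, Lemma 2 gives $\Gamma\le E\psi(tS)$, where
$$S^2=\frac{|\zeta_0+\lambda\bar\zeta|^2}{\nu(1+\lambda^2\bar B/n)} . \tag{13}$$

Given $\zeta_0$, the pairs $(B_\ell,\zeta_\ell)$ are independent and identically distributed. The probability $\beta=E(B_\ell\mid\zeta_0)$ is a noncentral chi-square probability. It is a smooth function of $|\zeta_0|$ with strictly negative derivative $-z$. Differentiating the normal density gives
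$$E(B_\ell\zeta_\ell\mid\zeta_0)=\nabla_{\zeta_0}\beta=-\zeta_0/\lambda_0,\qquad \lambda_0=|\zeta_0|/z .$$

We claim that $1/\beta=O_P(1)$, that $\lambda_0^2=O_P(\nu)$, and that $\lambda$ can be chosen with $\lambda/\lambda_0\to1$ in probability.

For fixed $\nu$, $\lambda_0$ is a continuous function of $\beta$ on an open interval. Evaluate that function at $\bar B$, using an arbitrary value outside the interval.

For $\nu\to\infty$, the variable $u=(|\zeta_0|^2-\nu)/\sqrt\nu$ is bounded in probability. Conditionally on $\zeta_0$, and uniformly for bounded $u$, the pair
$$\Big(\frac{|a(\zeta_0+\zeta_\ell)+e|^2-\nu/K}{\sqrt\nu},\ \ \frac{\zeta_\ell\cdot\zeta_0}{|\zeta_0|}\Big)$$
is asymptotically normal. Its mean is $(a^2u,0)$, its variances are $s^2=4a^2(1+a^2)+2(1+a^2)^2$ and 1, and its covariance is $2a^2$. Hence
$$\beta=\Phi(-a^2u/s)+o_P(1),\qquad z=(2a^2/s)\,\phi_1(\Phi^{-1}(\beta))+o_P(1).$$
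The choice $\lambda=s\sqrt\nu/\{2a^2\phi_1(\Phi^{-1}(\bar B))\}$, with an arbitrary value if $\bar B\in\{0,1\}$, proves the claim.

Now write
$$\zeta_0+\lambda\bar\zeta=(1-\lambda/\lambda_0)\zeta_0+\lambda\{\bar\zeta-E(\bar\zeta\mid\zeta_0)\},$$
and put $y=\lambda_0^2\beta/n$. By (13), $S\le o_P(1)+\{1+o_P(1)\}S_0$, where
$$S_0^2=\frac{\lambda_0^2\,|\bar\zeta-E(\bar\zeta\mid\zeta_0)|^2}{\nu(1+y)},\qquad E(S_0^2\mid\zeta_0)\le\frac{\lambda_0^2\,E(B_1|\zeta_1|^2\mid\zeta_0)}{n\nu(1+y)} .$$
The last bound is at most $\lambda_0^2/n=O_P(\nu/n)$. If $L/J\to\infty$, it follows that $S\to0$ in probability and $\Gamma\to0$. This completes (a).

If $\nu\to\infty$, the same bound equals $y/(1+y)+o_P(1)$, because $|\zeta_1|^2/\nu\to1$ in $L^1$. Also $y=O_P(1)$. Jensen's inequality for the concave function $x\mapsto\psi(t\sqrt x)$ gives
$$\limsup\Gamma\le\limsup E\,\psi\Big(t\sqrt{y/(1+y)}\Big)<1-\alpha .$$
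This completes (b). ■

### 6.7 Proof of Proposition 6

(a) Decompose $\mathbb R^J$ into three orthogonal subspaces: the constants, the vectors supported on the first $J_1$ coordinates with sum zero, and a remainder of dimension $J-J_1$. The error of $\hat g$ depends on the projection of the group errors onto the first subspace. The limiting stopping decisions depend on their projections onto the second. The statistic $(J-J_1)\tilde v$ is the squared length of the projection of the scaled errors of $g$ onto the third.

For fixed $d$, Proposition 1 makes the three projections asymptotically independent. The studentized error therefore has a $t(J-J_1)$ limit independent of $A_d$. Sum over $d$ as in Section 6.2. The argument for the log marginal likelihood is identical.

(b) Adjoin the sign to the state of the particle. Lemma 1 applies for each value of the sign, so Section 6.1 holds with each target multiplied by the uniform distribution on $\{-1,1\}$. Replacing $\hat g$ by $\bar g$ in $\check v$ costs $o_P(1)$, because $\Xi(\mathsf s)=O_P(1)$. Thus $\check v$ is asymptotically the average over groups of $\Xi\{\mathsf s(g-\bar g)\}^2$.

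If $f_i$ are the functions in (5) for $g$, then those for $\mathsf s(g-\bar g)$ are $\mathsf sf_i$. By (6), the signed errors are uncorrelated with all unsigned errors. In the limit they are therefore independent of both the estimate and $A_d$.

Since each $f_i$ has mean zero, the first two variances in (6) are the same for $\mathsf sf_i$ as for $f_i$. In the third, the subtracted term vanishes for $\mathsf sf_i$. So the signed error has limiting variance $\check\sigma_d^2\ge\sigma_d^2$, with equality for multinomial resampling. The studentized error converges to $\sigma_D/\check\sigma_D$ times an independent $t(J)$ variable, which gives both claims. ■
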